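# SELF-ORGANIZATION THAT NEVER SETTLES: NONCONVERGENCE OF POPULATION EM FOR TWO GAUSSIAN CLASSES

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

A recognition system that receives no labels can estimate its classes by alternating two operations. It computes the a posteriori probabilities of the classes for every pattern, and then learns from these probabilities as though a teacher had supplied them. Shlezinger [1] introduced this self-organization algorithm, now known as the EM algorithm for mixtures [2]. He proved that the likelihood increases and that the difference between successive a posteriori probabilities tends to zero. To conclude that the probabilities have a limit he needed further hypotheses, chiefly that the algorithm has finitely many stationary points.

For normal classes with unit covariance one might expect such hypotheses to be superfluous. The densities are analytic, the likelihood is bounded, and the learning problem has a unique explicit solution. We show that the expectation is wrong for an unlimited learning sequence, that is, when sample means are replaced by expectations. We also find the exact moment condition under which it is right.

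Theorem 1 gives a smooth density in three dimensions whose ratio to a spherical normal density lies everywhere between $1-\varepsilon$ and $1+\varepsilon$. When two normal classes with unit covariance are fitted to it, the algorithm **fails to converge from almost every initial value**. The likelihood tends to its global maximum, but the plane separating the classes makes infinitely many revolutions. Every pattern outside one line changes class infinitely often.

Theorems 2 and 3 determine how light the tails must be to exclude this. Let $1\le K_1\le K_2\le\cdots$, and consider the distributions in three dimensions with $(\mathbf E|v|^j)^{1/j}=O(K_j)$. The fitted two-class mixture converges for all these distributions and all initial values if and only if

$$\sum_{j\ge1}\frac1{jK_j}=\infty .$$

Thus bounded support is sufficient, and so are tails of order $\exp(-e^{r})$, while normal tails are too heavy.

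The examples concern an unlimited learning sequence whose distribution lies outside the fitted family. For finite random samples from the density of Theorem 1, we obtain that the number of times a pattern changes class tends to infinity with the sample size.

## FORMULATION OF THE PROBLEM

Patterns $v\in\mathbb R^d$ have a distribution $Q$ with finite second moment, and $\mathbf E$ denotes expectation under $Q$. A finite sample is the case in which $Q$ is an empirical distribution. The class densities are

$$p(v/a)=(2\pi)^{-d/2}\exp(-|v-a|^2/2).$$

The unknown parameters are $A=(a_1,\dots,a_s;p_1,\dots,p_s)$, where the priors $p_k$ are positive and sum to one. The likelihood is $L(A)=\mathbf E\ln\sum_kp_k\,p(v/a_k)$. One iteration $A\mapsto A^+$ has two stages.

**Stage 1 (recognition).** Compute $\alpha_k(v)=p_k\,p(v/a_k)\big/\sum_lp_l\,p(v/a_l)$.

**Stage 2 (learning).** Put $p_k^+=\mathbf E\alpha_k$ and $a_k^+=\mathbf E[v\alpha_k]/p_k^+$.

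The iterates $A^{(t)}$ form an *orbit*, and $A$ is *stationary* if $A^+=A$. Put

$$F(A)=\mathbf E\sum_k\alpha_k\ln\frac{p_k^+\,p(v/a_k^+)}{\alpha_k}.$$

Direct calculation and Jensen's inequality give Shlezinger's monotonicity theorem in the form

$$L(A)+\sum_kp_k^+\Big(\ln\frac{p_k^+}{p_k}+\frac{|a_k^+-a_k|^2}2\Big)=F(A)\le L(A^+).\tag{1}$$

Since $L$ is bounded above and the iteration is continuous, every limit point of an orbit at which all priors are positive is stationary.

Until Theorem 3 we take $d=3$ and $s=2$, and call the third coordinate axis vertical. An orbit **rotates** if, for some $\rho>0$ and some real $\varphi_t$,

$$p_1^{(t)}\to\tfrac12,\qquad a_{1,2}^{(t)}=\pm\rho(\cos\varphi_t,\sin\varphi_t,0)+o(1),\qquad \varphi_t\to+\infty,\qquad\varphi_{t+1}-\varphi_t\to0 .$$

Along such an orbit neither the parameters nor the fitted mixture converge. The more probable class of every pattern off the vertical axis changes infinitely often.

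Our distributions will be invariant under $v\mapsto-v$, which simplifies the iteration. We have $\alpha_1-\alpha_2=\tanh(\theta\cdot v+b)$, where

$$\theta=\frac{a_1-a_2}2,\qquad b=\frac12\ln\frac{p_1}{p_2}-\frac{|a_1|^2-|a_2|^2}4 .$$

Define

$$\Psi(\theta,b)=\mathbf E\ln\cosh(\theta\cdot v+b),\qquad\mu=\nabla_\theta\Psi,\qquad\nu=\partial_b\Psi .$$

The function $\Psi$ is even in $b$. Stage 2 gives $p_{1,2}^+=(1\pm\nu)/2$ and $a_{1,2}^+=\pm\mu/(1\pm\nu)$, so that

$$\theta^+=\frac{\mu}{1-\nu^2},\qquad b^+=\operatorname{artanh}\nu+\nu\,|\theta^+|^2.\tag{2}$$

We write $\theta=\rho\omega$, with $\rho>0$ and $\omega$ on the unit sphere.

If $Q$ is rotation invariant, (2) preserves $\omega$ and acts on $(\rho,b)$ alone. As $\rho^+$ is even in $b$ and $b^+$ is odd, the Jacobian of this action is diagonal at $b=0$. We call $\rho_0>0$ a **stable radius** if $(\rho_0,0)$ is fixed and both diagonal entries there lie in $(0,1)$. A stable radius gives an attracting sphere of stationary points. Our task is to perturb $Q$ so that $\omega$ follows an endless spiral on this sphere.

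The letters $c,C$ denote positive constants that may change from line to line.

## CONSTRUCTION OF THE PERTURBATION

Throughout this section we fix a nondecreasing sequence with

$$1\le r_n\le n^{1/4},\qquad\sum_n\frac1{nr_n}<\infty.\tag{3}$$

In particular $r_n\to\infty$. We first construct a function on the sphere with spiralling gradient lines. We then produce its spherical harmonic of degree $n$ by altering the density at distance about $r_n$ from the origin.

Let $S_1$ be reflection in the horizontal plane, and $S_2$ the half-turn about the vertical axis. A function is *symmetric* if it is invariant under both. It is then even, because $S_1S_2=-I$. Let $\Sigma$ consist of the equator and the poles, which are the points of the sphere fixed by $S_1$ or $S_2$.

Off $\Sigma$, let $\lambda\in(0,\pi/2)$ be the absolute value of the latitude and $\varphi$ the longitude. Put

$$\xi=\ln\cot\lambda,\qquad\psi=\xi-2\varphi,\qquad H=\xi+2\sin\psi .$$

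The function $H$ is symmetric. It tends to $+\infty$ at the equator and to $-\infty$ at the poles. Its derivative along $\partial_\xi+\frac12\partial_\varphi$ equals $1$, and this vector has length at most $1/\sqrt2$. Hence $|\nabla H|\ge\sqrt2$, where $\nabla$ is the gradient on the sphere.

For a function $f$ on the sphere, $f_n$ denotes its spherical harmonic component of degree $n$.

**Lemma 1.** There is a symmetric $C^\infty$ function $f$ on the sphere with the following properties.

a) $\|f_n\|_\infty\le C\exp(-3n/r_n)$ for $n\ge1$.

b) At each point off $\Sigma$ there is $\kappa>0$ with $|\kappa^{-1}\nabla f-\nabla H|\le1$. In particular $\nabla f\ne0$ there. On $\Sigma$ the first and second derivatives of $f$ vanish.

c) The minimum of $f$ is attained exactly at the poles, and the maximum exactly on the equator.

**Proof.** By (3), $\sum_l1/r_{2^l}<\infty$. Choose positive $B_l\to\infty$ with $\sum_lB_l/r_{2^l}<\infty$. Form a sequence $d_1,d_2,\dots$ consisting, for each $l\ge0$, of $\lceil B_l2^l/r_{2^l}\rceil$ copies of $d_*2^{-l}$, where $d_*$ is chosen so that $\sum d_i=1$.

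Let $\chi$ be the distribution function of $\sum d_iU_i$, where the $U_i$ are independent and uniform on $[-1,1]$. The characteristic function is $\Phi(y)=\prod_i\sin(d_iy)/(d_iy)$, so $\chi$ is smooth. The density $\chi'$ is log-concave with support $[-1,1]$, and is therefore positive exactly on $(-1,1)$.

We claim that $\chi(G)$ satisfies (a) for every real polynomial $G$, with a constant depending on $G$. Fourier inversion gives

$$\chi(G)=\frac12+\frac1{2\pi}\int\Phi(y)\frac{\sin yG}{y}\,dy .$$

Take $c_1=c_1(G)>0$ small. For $|y|\le c_1n$, Taylor's formula approximates $\sin(yG)/y$ on the sphere by a polynomial of degree less than $n$, with error $O(e^{-cn})$.

For the remaining $y$, let $l$ be the largest integer with $2^l\le n\min(1,c_1d_*/3)$. Each factor of $\Phi(y)$ with $d_i=d_*2^{-l}$ has modulus at most $1/3$. There are at least $cB_ln/r_n$ such factors. Keeping the first two factors of $\Phi$ for integrability, we obtain, for large $n$,

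$$\int_{|y|>c_1n}|\Phi(y)|\,dy\le C\exp(-4n/r_n).$$

Projection onto harmonics of degree $n$ annihilates polynomials of lower degree, and its norm on bounded functions is at most $2n+1$. Since $r_n\to\infty$ and $n/r_n\ge n^{3/4}$, the claim follows.

Now let $\tau$ be a smooth nondecreasing function with $\tau(y)=y$ for $|y|\le2$, constant on $y\ge3$ and on $y\le-3$. For each integer $j$, the function $\tau(H-j)$ extends smoothly to the sphere. Choose a symmetric polynomial $G_j$ that approximates it within $1/4$, and whose gradient approximates its gradient within $1$. Symmetry is obtained by averaging. Put

$$f=\sum_{j\in\mathbb Z}\varepsilon_j\,\chi(G_j),$$

with $\varepsilon_j>0$ so small that the series converges in $C^\infty$ and (a) holds.

Wherever $\chi'(G_j)>0$ we have $|H-j|<2$, and hence $|\nabla G_j-\nabla H|\le1$. At each point off $\Sigma$ some $j$ satisfies $|H-j|\le1/2$, and for this $j$ we have $\chi'(G_j)>0$. The first part of (b) therefore holds with $\kappa=\sum\varepsilon_j\chi'(G_j)$. Finally, each $\chi(G_j)$ equals $0$ near the poles and $1$ near the equator, and at each point off $\Sigma$ one of them lies strictly between these values. This gives the rest of (b), and (c). ∎

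Let $P_n$ be the Legendre polynomial. The Funk–Hecke formula [3] states that, for every spherical harmonic $Y$ of degree $n$,

$$\int_{|\omega_1|=1}\ln\cosh(x\,\omega\cdot\omega_1)\,Y(\omega_1)\,d\omega_1=c_n(x)Y(\omega),\qquad c_n(x)=2\pi\int_{-1}^1\ln\cosh(xt)P_n(t)\,dt.\tag{4}$$

Thus $c_n(x)$ measures the influence of patterns at distance $x$ on the harmonic of degree $n$.

**Lemma 2.** For even $n\ge2$ the function $c_n$ has no positive zeros. For even $n\ge4$, uniformly in $1\le x\le n$,

$$\ln|c_n(x)|=-n\operatorname{arsinh}\frac\pi{2x}+O(\ln n).$$

**Proof.** Put $y_j=(2j+1)\pi/(2x)$. The product formula for the hyperbolic cosine gives

$$\ln\cosh xt=\sum_{j\ge0}\ln\Big(1+\frac{t^2}{y_j^2}\Big)=\sum_{j\ge0}\int_{y_j}^\infty\Big(\frac2z-\frac{2z}{z^2+t^2}\Big)dz .$$

Equating Neumann's and Heine's integrals for the Legendre function of the second kind [4, Ch. XV] at the point $iz$ gives, for even $n$ and $z>0$,

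$$\int_{-1}^1\frac{zP_n(t)}{z^2+t^2}\,dt=2(-1)^{n/2}I_n(z),\qquad I_n(z)=\int_0^\infty\big(z+\sqrt{1+z^2}\cosh u\big)^{-n-1}du .$$

Since $\int_{-1}^1P_n=0$, it follows that

$$|c_n(x)|=8\pi\sum_{j\ge0}\int_{y_j}^\infty I_n(z)\,dz>0 .$$

Write $z=\sinh\beta$ and $y_0=\sinh\beta_0$. The expression in parentheses in $I_n$ lies between $\max(e^\beta,\cosh u)$ and $e^{\beta+u}$. Hence

$$\frac{e^{-(n+1)\beta}}{n+1}\le I_n(z)\le\frac\pi2e^{-n\beta}.$$

The term $j=0$ now gives $|c_n(x)|\ge cn^{-2}e^{-n\beta_0}$. At most $xz$ of the numbers $y_j$ lie below $z$, so

$$|c_n(x)|\le Cx\int_{\beta_0}^\infty e^{(2-n)\beta}\,d\beta\le Cx\,e^{-n\beta_0}$$

for $n\ge4$ and $x\ge1$. ∎

**Lemma 3.** There is a symmetric $C^\infty$ function $h=\sum_nh_n$ on $\mathbb R^3$, with $\int h=0$, such that

$$|h_n|\le C\exp(-n^{3/4}),\qquad h_n(v)=0\ \text{ for }|v|>Cr_n,\tag{5}$$

and with the following property. For any $\rho_0>0$ put

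$$h^{\rho_0}(v)=\rho_0^3h(\rho_0v),\qquad\Psi_1(\theta,b)=\int\ln\cosh(\theta\cdot v+b)\,h^{\rho_0}(v)\,dv.$$

Then at $\rho=\rho_0$, $b=0$, for every $\omega$,

$$\Psi_1=f(\omega)-f_0,\qquad\partial_\rho\Psi_1=0,\qquad\partial_b\Psi_1=0.\tag{6}$$

**Proof.** For each even $n\ge2$ we find a smooth function $w_n$, compactly supported in $(0,\infty)$, with

$$\int w_n(x)c_n(x)\,dx=1,\qquad\int w_n(x)\,xc_n'(x)\,dx=0.\tag{7}$$

The nonzero function $c_n$ is $O(x^2)$ at zero and $O(x)$ at infinity, so it is not a multiple of a power of $x$. Thus $c_n$ and $xc_n'$ are linearly independent, and (7) is solvable. This suffices for any finite number of indices.

For large $n$ we need a bound on $w_n$. Fix a smooth probability density $\beta$ supported in $[1,2]$, and set

$$\beta_X(x)=\frac{\beta(x/X)}X,\qquad D_X=\int\beta_X(x)\,x\,(\ln|c_n|)'(x)\,dx .$$

Substitute Lemma 2 and integrate the error term by parts. Since $\int|(x\beta_X)'|\,dx$ does not depend on $X$, we get, for $1\le X\le n/2$,

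$$D_X=n\int\beta(x)\frac{\pi}{\sqrt{\pi^2+4X^2x^2}}\,dx+O(\ln n).$$

Take $X=r_n$. Then $D_X$ and $D_{2X}$ are $O(n)$, and $D_X-D_{2X}\ge cn/X-O(\ln n)\ge1$. The function

$$w_n=\frac{D_X\beta_{2X}-D_{2X}\beta_X}{(D_X-D_{2X})\,c_n}$$

satisfies (7) and is supported in $[r_n,4r_n]$. By Lemma 2,

$$|w_n|\le n^C\exp\frac{\pi n}{2r_n}\le C\exp\frac{2n}{r_n}.$$

For even $n\ge2$ put $h_n(v)=|v|^{-2}w_n(|v|)f_n(v/|v|)$, and for other $n$ put $h_n=0$. Lemma 1(a) gives (5). The sum $h$ is locally finite, hence smooth. It has absolute moments of all orders, and each term is symmetric and has integral zero.

The odd components of $f$ vanish. The first two identities in (6) therefore follow from (4) and (7), the termwise operations being justified by (5). The third holds because $h$ is even. ∎

## BASIS OF THE EXAMPLE

Let $q_\sigma$ be the density of $N(0,\sigma^2I_3)$, and let $Z$ denote a standard normal variable. We begin with the unperturbed algorithm.

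**Lemma 4.** For the density $q_\sigma$ with $\sigma>1$ there is a stable radius $\rho_\sigma$. The only fixed points of (2) with $\theta\ne0$ are those with $\rho=\rho_\sigma$, $b=0$.

**Proof.** For $b=0$ we have $b^+=0$ and $\rho^+=\mathbf E[\sigma Z\tanh(\rho\sigma Z)]$. This function of $\rho>0$ is increasing, bounded and strictly concave, with slope $\sigma^2>1$ at zero. It has exactly one positive fixed point $\rho_\sigma$, and its slope there lies in $(0,1)$.

Now fix $\rho$ and put $T=\sigma^2\rho^2$. Regard $\nu=\mathbf E\tanh(b+\sqrt TZ)$ and $\ell=\operatorname{artanh}\nu$ as functions of $b$. Integration by parts gives $\rho^+=\sigma^2\rho\,\ell'(b)$. Wherever $\rho^+=\rho$ we therefore have $\rho^2=T\ell'(b)$, and so

$$b^+=B(b),\qquad\text{where }B=\ell+T\nu\ell'.$$

At $(\rho_\sigma,0)$, differentiating (2) likewise gives $\partial b^+/\partial b=B'(0)>0$. As $B$ is odd, it remains to prove that $B(b)<b$ for $b>0$ and that $B'(0)<1$.

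Put $V(y)=-\ln\mathbf E\operatorname{sech}(y+\sqrt TZ)$ and $W=V'''$. The identity $1\pm\tanh y=e^{\pm y}\operatorname{sech}y$ and a shift of the normal variable give

$$1\pm\nu=\exp\big(\pm b+T/2-V(b\pm T)\big).$$

Consequently

$$\ell=b-\tfrac12\big[V(b+T)-V(b-T)\big],\qquad\nu\ell'=\tfrac12\big[V'(b+T)+V'(b-T)\big].$$

The error formula for the trapezoidal rule now yields

$$B(b)-b=\frac14\int J(y)\,W(b+y)\,dy,\qquad J(y)=\max(T^2-y^2,0).\tag{8}$$

The function $W$ is odd, and we claim that it is negative for $y>0$. As a function of $(y,T)$, $e^{-V}$ solves the heat equation. Hence

$$\partial_TW=\tfrac12W''-V'W'-3V''W .$$

All $y$-derivatives of $V$ of positive order are bounded, because $|\operatorname{sech}^{(j)}|\le C_j\operatorname{sech}$. Also $W=0$ at $y=0$, and at $T=0$ we have $W=\tanh''y<0$ for $y>0$. The strong maximum principle on the half-line proves the claim.

For $b>0$ the right side of (8) equals $\frac14\int_0^\infty[J(y-b)-J(y+b)]W(y)\,dy$, which is negative. Also $B'(0)-1=\frac12\int_{-T}^TyW(y)\,dy<0$. ∎

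The next lemma shows that the discrete iteration follows the spiral.

**Lemma 5.** Let $q_0$ be a rotation-invariant density with all moments finite and with a stable radius $\rho_0$. Write $u=(\rho-\rho_0,b)$. There are $u_0,\eta_0>0$ such that the following holds whenever $0<\eta<\eta_0$ and $q=q_0+\eta h^{\rho_0}$ is nonnegative. For the density $q$, every orbit that at some time has $|u|\le u_0$ and $\omega\notin\Sigma$ rotates, with radius $\rho_0$. Every stationary point with $|u|\le u_0$ has $u=0$.

**Proof.** We choose $u_0$ small and then $\eta_0$ small. Constants will not depend on $\eta$.

We have $\Psi=\Psi_0+\eta\Psi_1$, where $\Psi_0$ does not depend on $\omega$. Near $u=0$ the derivative $\partial_\rho\Psi$ is close to $\rho_0$. Splitting $\mu$ into radial and tangential parts turns the first equation of (2) into

$$\omega^+=\frac{\omega+\zeta}{|\omega+\zeta|},\qquad\rho^+=\frac{\partial_\rho\Psi}{1-\nu^2}\sqrt{1+|\zeta|^2},$$

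where, by (6),

$$\zeta=\frac{\eta\,\nabla\Psi_1}{\rho\,\partial_\rho\Psi}=\frac{\eta}{\rho\,\partial_\rho\Psi}\big(\nabla f(\omega)+O(|u|^2)\big).\tag{9}$$

If the square root is omitted, the resulting map $u\mapsto u^+$ fixes $u=0$ for every $\omega$, again by (6). It is also within $O(\eta)$ of the unperturbed map in $C^1$. Hence, for some $\gamma_0<1$ and all $|u|\le u_0$,

$$|u^+|\le\gamma_0|u|+C|\zeta|^2.\tag{10}$$

Since $\zeta=O(\eta)$, the region $|u|\le u_0$ is invariant. At a stationary point $\zeta=0$, and (10) forces $u=0$.

*The orbit cannot approach $\Sigma$ quickly.* For fixed $u$, the map $\omega\mapsto\omega^+$ commutes with $S_1$ and $S_2$, and $\omega^+-\omega$ has Lipschitz constant $O(\eta)$. Therefore

$$|\omega^+-S_i\omega^+|\ge(1-C\eta)\,|\omega-S_i\omega|\qquad(i=1,2).\tag{11}$$

In particular the orbit never reaches $\Sigma$.

*The gradient eventually dominates the error.* Put $g=|\nabla f(\omega)|$ and $M=\max(|u|,g)$, and fix $\gamma\in(\gamma_0,1)$. For small $\eta$, (9) and (10) give

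$$|\zeta|\le C\eta M,\qquad|u^+|\le\gamma M,\qquad g^+\ge g-C\eta M .$$

We may assume $1-C\eta>\gamma$, both here and in (11). Then the inequality $|u|\le g$, once true, remains true.

Suppose it never became true. Then $u_t$, $g_t$ and $\zeta_t$ would all be $O(\gamma^t)$. So $\omega_t$ would converge with error $O(\gamma^t)$ to a critical point of $f$, which lies in $\Sigma$. This contradicts (11). Hence $|u_t|\le g_t$ for all large $t$.

*The orbit approaches the equator.* The error term in (9) is now $O(|u|g)$, which is at most $g/2$ if $u_0$ is small. Taylor's formula gives $f(\omega^+)\ge f(\omega)+c\eta g^2$. Thus $f(\omega_t)$ increases, $g_t\to0$ and $u_t\to0$. All limit points of $\omega_t$ lie in $\Sigma$, and Lemma 1(c) excludes the poles. Therefore $\lambda_t\to0$ and $\xi_t\to+\infty$.

*The phase $\psi$ stays bounded.* The first and second derivatives of $f$ vanish on the equator, so $|\zeta_t|=o(\lambda_t)$. We may thus choose real longitudes with $\varphi_{t+1}-\varphi_t\to0$, and put $\psi_t=\xi_t-2\varphi_t$. Near the equator, $|\nabla\xi|\sim1/\lambda$ and $\nabla\psi=\nabla\xi+O(1)$, and the second derivatives of $\psi$ are $O(\lambda^{-2})$. It follows that

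$$\psi_{t+1}-\psi_t=\nabla\xi\cdot\zeta_t+o(|\zeta_t|/\lambda_t)\longrightarrow0 .$$

By (9) and Lemma 1(b), $\zeta_t$ is a positive multiple of a vector

$$(1+2\cos\psi_t)\nabla\xi+o(1/\lambda_t).$$

For large $t$, therefore, $\psi$ increases whenever $\cos\psi_t\ge3/4$ and decreases whenever $\cos\psi_t\le-3/4$. Since its steps tend to zero, it can no longer cross an interval of the first kind downward, or one of the second kind upward. Hence $\psi_t$ is bounded, and $\varphi_t=(\xi_t-\psi_t)/2\to+\infty$.

Finally, $u_t\to0$ and $\zeta_t\to0$ give $\nu\to0$ and $\mu=\rho_0\omega_t+o(1)$. The orbit rotates. ∎

To reach almost all initial values we must exclude the merging or disappearance of a class, as well as remote stationary points. Call a stationary point *proper* if both priors are positive and $a_1\ne a_2$.

**Lemma 6.** There is an absolute constant $\sigma_0>1$ with the following property. Let $\sigma\ge\sigma_0$, and let $q$ be an even density with $\frac12\le q/q_\sigma\le2$. Then every orbit starting with $a_1\ne a_2$ has a proper stationary point as a limit point. Every proper stationary point satisfies

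$$10\le|a_1-a_2|\le17\sigma,\qquad\min(p_1,p_2)\ge e^{-3\sigma^2}.$$

**Proof.** Put $\delta=|a_1-a_2|>0$ and $x=v\cdot\omega$. Number the classes so that

$$\alpha_1=\big(1+e^{-\delta(x-\sigma z)}\big)^{-1}\quad\text{with }z\ge0 .$$

Then $p:=p_1^+\le1/2$. We first prove that, for large $\sigma$,

$$\delta^+>2\delta\qquad\text{or}\qquad(\delta^+)^2\ge100\ln(e/p).\tag{12}$$

We have $\delta^+\ge a_1^+\cdot\omega=\mathbf E[x\alpha_1]/\mathbf E\alpha_1$. The numerator is the expectation of the nonnegative function $\frac12x[\alpha_1(v)-\alpha_1(-v)]$. Replacing $q$ by $q_\sigma$ therefore changes the ratio by a factor of at most $4$. So $\delta^+\ge\frac\sigma4\mathbf E_1Z$, where $\mathbf P_1$ and $\mathbf E_1$ refer to the standard normal law reweighted by $\alpha_1$, with $x=\sigma Z$.

Integration by parts gives

$$\mathbf E_1Z=\sigma\delta\,\mathbf E_1(1-\alpha_1)\ge\tfrac12\sigma\delta\,\mathbf P_1(Z\le z).$$

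If $\mathbf P_1(Z\le z)\ge1/10$, then $\delta^+\ge\sigma^2\delta/80$. Otherwise we use the fact that $\alpha_1$ increases with $Z$, which implies

$$\mathbf E_1[Z\mid Z>z]\ge\max\big(z,\sqrt{2/\pi}\big),\qquad\mathbf E_1[-Z\mid Z<0]\le\sqrt{2/\pi}.$$

Hence $\mathbf E_1Z\ge0.8\max(z,\sqrt{2/\pi})\ge(1+z)/3$, and $\delta^+\ge\sigma(1+z)/12$. On the other hand $p\ge\frac14\mathbf P(Z>z)$, so $\ln(e/p)\le C(1+z)^2$ with an absolute constant. This proves (12).

Let $L_0=\mathbf E\ln p(v/0)$, the best likelihood for a single class. Since $\mathbf Ev=0$,

$$F(A)=L_0+\tfrac12p_1^+p_2^+(\delta^+)^2-I,\qquad I=\mathbf E\sum_k\alpha_k\ln\frac{\alpha_k}{p_k^+}\ge0.\tag{13}$$

The mutual information $I$ is at most the entropy of $(p,1-p)$, so $I\le p\ln(e/p)$. For a second bound, let $Q_k$ have density $\alpha_kq/p_k^+$. Convexity of the Kullback–Leibler divergence gives

$$I\le p_1^+p_2^+\big[\mathrm{KL}(Q_1\|Q_2)+\mathrm{KL}(Q_2\|Q_1)\big]=p_1^+p_2^+\,\delta\,\omega\cdot(a_1^+-a_2^+)\le p_1^+p_2^+\delta\delta^+ .$$

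Either alternative in (12) therefore gives $F(A)>L_0$. In particular $L(A^{(1)})>L_0$.

By (1) and (13), the quantity $p_1^+p_2^+(\delta^+)^2$ is now bounded away from zero along the orbit. But

$$p_1^+p_2^+(\delta^+)^2=\frac{p\,|a_1^+|^2}{1-p}\le2\mathbf E[|v|^2\alpha_1]\le2\big(p\,\mathbf E|v|^4\big)^{1/2}.$$

So the priors stay away from zero, the means are bounded, and $\delta$ stays away from zero. A limit point exists, and it is a proper stationary point.

At a proper stationary point $\delta^+=\delta$, so (12) gives $\delta^2\ge100\ln(e/p)\ge100$. The decision threshold is $\sigma z=a_1\cdot\omega-\delta/2+\delta^{-1}\ln(p_2/p_1)$. Consequently

$$0.49\,\delta\le a_1\cdot\omega-\sigma z=\frac{\mathbf E[(x-\sigma z)\alpha_1]}{\mathbf E\alpha_1}\le8\sigma\,\mathbf E[Z-z\mid Z>z]\le8\sigma .$$

Thus $\delta\le17\sigma$, and $\ln(e/p)\le\delta^2/100\le3\sigma^2$. ∎

**Theorem 1.** For every $\sigma>1$ and $\varepsilon>0$ there is a $C^\infty$ probability density $q$ on $\mathbb R^3$ with

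$$|q(v)/q_\sigma(v)-1|\le\varepsilon\quad\text{for all }v,$$

for which the algorithm with two classes rotates from a nonempty open set of initial values.

If $\sigma\ge\sigma_0$, the density can be chosen so that the algorithm rotates from every initial value with positive priors for which $a_1-a_2$ lies neither in the horizontal plane nor on the vertical axis. Along all these orbits $L(A^{(t)})\to\sup L$.

**Proof.** Take $r_n=n^{1/4}$ and $\rho_0=\rho_\sigma$. By (5), the $n$-th term of $h^{\rho_0}$ is at most $C\exp(-n^{3/4})$ in modulus, while $q_\sigma\ge c\exp(-C\sqrt n)$ on its support. Hence $|h^{\rho_0}|\le Cq_\sigma$. For small $\eta>0$, the function $q=q_\sigma+\eta h^{\rho_0}$ is a probability density with the required ratio. Lemmas 4 and 5 give the first assertion.

Let $\sigma\ge\sigma_0$. By Lemma 6, for small $\eta$ the proper stationary points lie in a fixed compact set of parameters with positive priors and distinct means. On this set the iteration tends uniformly to the iteration for $q_\sigma$ as $\eta\to0$. By Lemma 4, once $\eta$ is small, all proper stationary points have $|u|<u_0$. By Lemma 6 again, every orbit starting with $a_1\ne a_2$ enters the region $|u|<u_0$.

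We check that it does not meet $\Sigma$ on the way. The function $\Psi$ is symmetric and strictly convex in $\theta$. If $S_i\theta\ne\theta$, then $(\mu-S_i\mu)\cdot(\theta-S_i\theta)>0$, and hence $S_i\theta^+\ne\theta^+$. So Lemma 5 applies, and the orbit rotates.

Finally, by (1) and Lemma 6, $\sup L$ equals the supremum over the proper stationary points. These have $u=0$, that is, equal priors and means $\pm\rho_0\omega$. For such parameters (6) gives $L=\text{const}+\eta f(\omega)$. By Lemma 1(c) this is greatest on the equator, which the orbit approaches. ∎

**Corollary.** Take $q$ and an initial value as in the second part of Theorem 1, and draw $v_1,v_2,\dots$ independently from $q$. Let $N_m$ be the number of times the more probable class of $v_1$ changes when the algorithm is run on $v_1,\dots,v_m$. Then $N_m\to\infty$ with probability one.

**Proof.** The functions $\alpha_k(v)$ and $v\alpha_k(v)$ are continuous in $A$ and bounded by $1+|v|$. By the uniform law of large numbers, the sample iteration almost surely tends to the iteration for $q$, uniformly on compact parameter sets. Hence every fixed number of iterates converges to the corresponding iterates for $q$.

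Almost surely $v_1$ is off the vertical axis. Along the orbit for $q$, the difference $\alpha_1(v_1)-\alpha_2(v_1)$ is then strictly positive infinitely often and strictly negative infinitely often. Any finite number of these signs is reproduced for all large $m$. ∎

## THE EXACT CONDITION ON THE TAILS

Let $1\le K_1\le K_2\le\cdots$. We say that $Q$ has *moment growth $K$* if $(\mathbf E|v|^j)^{1/j}\le CK_j$ for some $C$ and all $j\ge1$. A normal distribution has moment growth $\sqrt j$.

**Theorem 2.** If $\sum_j1/(jK_j)<\infty$, there is a $C^\infty$ density on $\mathbb R^3$ with moment growth $K$ for which the algorithm with two classes rotates from a nonempty open set of initial values.

**Proof.** Put $r_n=\min(K_{\lfloor\sqrt n\rfloor},n^{1/4})$. Condition (3) holds, since

$$\sum_n\frac1{nr_n}\le\sum_nn^{-5/4}+\sum_j\frac{2j+1}{j^2K_j}<\infty .$$

Fix $\sigma>1$. Let $\beta$ be a smooth radial function with values in $[0,1]$, equal to $1$ for $|v|\le1$ and to $0$ for $|v|\ge2$. By (5), for a suitable $C_1$ the smooth radial function

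$$D(v)=\sum_n\exp(-n^{3/4})\,\beta\Big(\frac v{C_1r_n}\Big)$$

satisfies $|h^{\rho_0}|\le CD$ for all $\rho_0\in[\rho_\sigma/2,2\rho_\sigma]$. Its moments obey

$$\int|v|^jD(v)\,dv\le C^{j}\sum_n\exp(-n^{3/4})\,r_n^{j+3}\le(CK_j)^j\qquad(j\ge1).$$

For the last inequality, use $r_n^j\le K_j^j$ when $\lfloor\sqrt n\rfloor\le j$, and $r_n^j\le n^{\sqrt n/4}$ otherwise.

Let $q_0$ be the probability density proportional to $q_\sigma(v)\beta(v/R)+D(v)/R$. As $R\to\infty$ we have $\int(1+|v|)^j|q_0-q_\sigma|\,dv\to0$ for every $j$. The map of $(\rho,b)$ for $q_0$ therefore tends locally in $C^1$ to that for $q_\sigma$. By Lemma 4, we can fix $R$ so that $q_0$ has a stable radius $\rho_0\in[\rho_\sigma/2,2\rho_\sigma]$.

For small $\eta>0$, the function $q_0+\eta h^{\rho_0}$ is a probability density. Outside a ball it is at most $CD$, so it has moment growth $K$. Lemma 5 completes the proof. ∎

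For the converse we use the following consequence of two published theorems. Let $1=M_0\le M_1\le\cdots$, suppose that $M_j/j!$ is log-convex, and suppose that $\sum M_j/M_{j+1}=\infty$. Let $L$ be a smooth function near a point $A^*$ whose derivatives of each order $j$ are bounded there by $C^{j+1}M_j$. Rolin, Speissegger and Wilkie [5] proved that the restriction of such a function to a small closed box is definable in a polynomially bounded o-minimal structure. By Kurdyka's theorem [6], it then satisfies the Łojasiewicz inequality

$$|\operatorname{grad}L(A)|\ge c\,|L(A)-L(A^*)|^{\gamma}\tag{14}$$

near $A^*$, for some $c>0$ and $\gamma\in(0,1)$.

**Theorem 3.** Let $\sum_j1/(jK_j)=\infty$, and let $Q$ be a distribution on $\mathbb R^d$ with moment growth $K$. For any $d$, any number $s$ of normal classes with unit covariance, and any initial value, either $A^{(t)}$ converges to a stationary point or $\min_kp_k^{(t)}\to0$. For $s=2$ the fitted mixture converges in total variation in both cases.

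**Proof.** Suppose that $\min_kp_k^{(t)}$ does not tend to zero. After the first iteration $p_k|a_k|^2\le\mathbf E|v|^2$. So the orbit has a limit point $A^*$ with positive priors, and $A^*$ is stationary. Near it we use the means and $p_1,\dots,p_{s-1}$ as coordinates.

Give these coordinates complex increments of size at most $c/(1+|v|)$. Each quantity $\ln p_k+a_k\cdot v-|a_k|^2/2$ then changes by at most $1/4$. So $\sum_kp_k\,p(v/a_k)$ is multiplied by a number within $1/2$ of $1$. Cauchy's estimates for its logarithm, followed by integration over $v$, bound the derivatives of $L$ of order $j$ by $C^{j+1}M_j$, where

$$M_j=j!\,\mathbf E(1+|v|)^j .$$

The sequence $M_j/j!$ is log-convex by Hölder's inequality. Since $M_j^{1/j}\le CjK_j$, Carleman's inequality gives

$$e\sum_{j\ge0}\frac{M_j}{M_{j+1}}\ge\sum_{j\ge1}M_j^{-1/j}=\infty .$$

Thus (14) holds.

The partial derivatives of $L$ are $p_k^+(a_k^+-a_k)$ and $p_k^+/p_k-p_s^+/p_s$. Near $A^*$ we therefore have $|\operatorname{grad}L(A)|\le C|A^+-A|$. By (1), we also have $L(A^+)-L(A)\ge c|A^+-A|^2$ there.

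Put $\Delta_t=L(A^*)-L(A^{(t)})$, which decreases to zero. If some $\Delta_t$ vanishes, the orbit is constant from then on. Otherwise, while the orbit is near $A^*$, these two inequalities and (14) give

$$|A^{(t+1)}-A^{(t)}|\le C\,\frac{\Delta_t-\Delta_{t+1}}{\Delta_t^{\gamma}}\le C\big(\Delta_t^{1-\gamma}-\Delta_{t+1}^{1-\gamma}\big).$$

Begin at a time when both $|A^{(t)}-A^*|$ and $\Delta_t$ are small. Summation shows that the orbit stays in the neighborhood and has finite length. It therefore converges to $A^*$.

It remains to treat $s=2$ with $\min_kp_k^{(t)}\to0$. By (1), the successive differences of the priors tend to zero. So one particular prior, say $p_1$, tends to zero. Then $|p_1a_1|\le(p_1\mathbf E|v|^2)^{1/2}\to0$, hence $a_2\to\mathbf Ev$, and the mixture tends to $p(v/\mathbf Ev)$. ∎

Theorems 2 and 3 together give the criterion stated in the introduction. For example, moment growth $\ln(j+2)$ guarantees convergence of the two-class mixture, while moment growth $\ln^{1+\varepsilon}(j+2)$ permits rotation for every $\varepsilon>0$.

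## OTHER RESULTS ON THE CONVERGENCE PROBLEM

The passage from vanishing steps to convergence by way of finitely many stationary points is Lemma 2 of [1]. The same principle appears in Wu's general theory of the EM algorithm [7]. Vaida [8] obtains convergence from uniqueness in the maximization step, again with isolated stationary points. Theorem 1 shows that uniqueness alone is insufficient, even for normal classes.

The closest earlier counterexample known to us is that of Boyles [9], whose iterates also accumulate on a circle. It concerns a *generalized* EM algorithm, in which the second stage need only improve its objective and can be chosen to produce the rotation. Here both stages are exact, the model is the standard one, and only the distribution of the patterns is chosen.

Xu, Hsu and Maleki [10] and Daskalakis, Tzamos and Zampetakis [11] proved global convergence results for an unlimited learning sequence drawn from a balanced mixture of two normal classes. The recent preprint [12] treats univariate mixtures with free weights. Dwivedi et al. [13] showed that fitting too many classes can make convergence very slow. Our distributions lie outside the fitted family, and for them convergence fails altogether.

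Smooth functions with spiralling gradient lines are classical; see Palis and de Melo [14] and Absil, Mahony and Andrews [15]. The function $H$ is a variant of their examples. Bolte and Pauwels [16] give nonconvergence examples for other optimization methods. In those works the objective function is designed freely. The difficulty here is to obtain it as the likelihood of two normal classes from data with light tails.

Several of the tools are borrowed. The function $\chi$ comes from Ingham's construction [17]. Lemma 3 is modelled on the inversion of the cosine transform by spherical harmonics [3]. The use of the heat equation to preserve the sign of a third derivative in Lemma 4 follows an idea from the work of Ellis and Newman on the GHS inequality [18]. The derivation of convergence from (14) is the standard one [15], and Portales, Cazelles and Pauwels [19] have applied it to Lloyd's algorithm. The new content of Theorem 3 is the moment condition, which Theorem 2 shows to be exact.

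We have not estimated the speed of rotation or the rate at which $N_m$ grows. We also leave open whether nonconvergence can occur in dimensions one and two.
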